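\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\win}[1]{\langle #1\rangle}

\begin{document}

\title{Existence of optimal paths for concave scale-invariant\\
infinite horizon problems in discrete quantum calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the existence of weakly maximal paths for infinite horizon
$q$-variational problems whose Lagrangian is scale-invariant and strongly
concave, with Lipschitz gradient, and whose weights grow geometrically.
These are scalar discrete-time problems with a discount factor greater than
one. In order one, a solution exists if and only if a distinguished point is
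recurrent under an associated map of the line, and the Lagrangians with this
property are nowhere dense. In every higher order, and for every discount
factor greater than one, there is a nonempty open set of Lagrangians having
a continuum of weakly maximal paths from each initial condition.

\smallskip
\noindent\emph{Keywords:} quantum calculus, infinite horizon problems,
weak maximality, negative discounting, transversality conditions, recurrence.

\smallskip
\noindent\emph{MSC 2020:} 39A13, 49J05, 49K05, 91B62.
\end{abstract}


\section{Introduction}

Infinite horizon variational problems come largely from the theory of
economic growth, where the objective often diverges and paths are compared
through their partial sums \cite{Brock,Gale}. Fix $q>1$ and
$r\in\mathbb{N}$, put $\sigma(t):=qt$, and let $D_q$ be the Jackson
difference operator on $\mathcal{Q}:=\{q^n:n\in\mathbb{N}_0\}$.
Martins and Torres \cite{MT} considered the problem
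\begin{equation}
\label{problem}
\begin{gathered}
\int_{1}^{+\infty}
L\left(t,(x\circ\sigma^r)(t),D_q[x\circ\sigma^{r-1}](t),\ldots,
D_q^r[x](t)\right)d_qt\longrightarrow\max,\\
D_q^i[x](1)=\alpha_i,\qquad i=0,\ldots,r-1,
\end{gathered}
\end{equation}
for $x:\mathcal{Q}\to\R$, with Brock's weak maximality as the criterion.
Assuming that an optimal path exists and that certain limits are uniform,
they obtained an Euler--Lagrange equation and $r$ transversality conditions.
Later work extends these conditions to other time scales \cite{MT2} and,
for continuous-time control, gives necessary conditions without asymptotic
assumptions \cite{Khlopin}. There too, existence is a hypothesis.
Here we ask when it holds.

The quantum setting has an obstacle of its own: the Jackson integral gives
the point $q^n$ the weight $(q-1)q^n$. We study its effect for the
scale-invariant Lagrangians
\begin{equation}
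\label{scale}
L(t,v_0,\ldots,v_r)=t^{\kappa-1}F(v_0,tv_1,\ldots,t^rv_r),\qquad\kappa>0,
\end{equation}
where $F$ is strongly concave and $\nabla F$ is Lipschitz. The case
$\kappa=1$ is the unweighted Jackson integral of $F$. Problem
\eqref{problem} is then a discrete-time problem with discount factor
$\beta=q^\kappa>1$. Such negative discounting also arises when utility is
summed over a growing population. The existence theorems of Gale
\cite{Gale} and Brock \cite{Brock} concern $\beta=1$. Beyond that value,
existence is known in models where technical progress compensates for the
weights \cite{BG}. Without such progress, Koopmans \cite{Koopmans} showed
that the one-sector model has no optimal path, because consumption can
always be postponed with profit.

We show that, within the class \eqref{scale}, the reach of this obstruction
depends on the order. Topological terms refer to uniform convergence of
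$\nabla F$.
\begin{enumerate}
\item In every order, an overtaking optimal path, or a convergent weakly
maximal path, exists if and only if the maximum point of $F$ has the form
$(\bar x,0,\ldots,0)$ (Theorem~\ref{thm:bliss}).

\item For $r=1$, a weakly maximal path exists if and only if the best state
of the time-reversed problem is recurrent under the optimal policy of that
problem (Theorem~\ref{thm:one}). This happens only for a nowhere dense set
of Lagrangians (Theorem~\ref{thm:nowhere}).

\item For every $r\geq2$, $q>1$ and $\kappa>0$, there is a nonempty open
set of Lagrangians for which each initial condition has a continuum of
bounded weakly maximal paths (Theorem~\ref{thm:main}, our main result).
\end{enumerate}
When $r\geq2$, consecutive horizons share terminal values, so that a gain
at one horizon can force a loss at the next. The paths in the third
statement use this by alternating between two regimes for longer and longer
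times.

Several tools are borrowed. The series test in Theorem~\ref{thm:one} adapts
the efficiency argument of Cass \cite{Cass}. Lipschitz estimates of the kind
in Lemma~\ref{lem:back} go back to Montrucchio \cite{Montrucchio}. Building
a concave discounted problem around a prescribed policy is the method of
Boldrin and Montrucchio \cite{BM} and Mitra and Sorger \cite{MS}, who also
showed that chaos is robust under mild positive discounting \cite{MS2}.
The alternation of regimes is modelled on Perron's irregular linear
equations \cite{Perron}.

Section~\ref{sec:prelim} fixes the notation and quotes two known theorems.
The lemmas used in all orders are proved in \S\ref{sec:lemmas}, and the
three statements above in \S\ref{sec:conv}, \S\ref{sec:one} and
\S\ref{sec:higher}.


\section{Preliminaries}
\label{sec:prelim}

Recall that
$$
D_q[f](t)=\frac{f(qt)-f(t)}{(q-1)t},\qquad
\int_1^{q^N}f(t)\,d_qt=(q-1)\sum_{n=0}^{N-1}q^nf(q^n).
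$$
We identify a path with the sequence $x_n:=x(q^n)$ and write
$$
\win{x}_n:=(x_n,\ldots,x_{n+r}),\qquad [x]_n:=(x_n,\ldots,x_{n+r-1}).
$$
Coordinates of these vectors, and the corresponding partial derivatives, are
numbered from $0$. At $t=q^n$, the quantity
$t^kD_q^k[x\circ\sigma^{r-k}](t)$ is a linear form in
$x_{n+r-k},\ldots,x_{n+r}$. Its coefficients do not depend on $n$, and that
of $x_{n+r-k}$ is nonzero. Hence, under \eqref{scale}, the integral in
\eqref{problem} taken up to $q^N$ equals
\begin{equation*}
J_N(x):=\sum_{n=0}^{N-1}\beta^nU\win{x}_n,\qquad\beta:=q^\kappa>1,
\end{equation*}
where $U$ is $(q-1)F$ composed with a fixed linear automorphism of
$\R^{r+1}$. Prescribing $\alpha_0,\ldots,\alpha_{r-1}$ amounts to
prescribing $[x]_0$. From now on $\beta>1$ is fixed and we work with $U$.

\begin{definition}
For a $C^1$ function $U$ on a Euclidean space, put
$$
B_U(u,v):=U(u)+\nabla U(u)\cdot v-U(u+v).
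$$
We call $U$ \emph{regular} if there are $c,C>0$ such that
$c|v|^2\leq B_U(u,v)\leq C|v|^2$ for all $u,v$. Equivalently, $U$ is
strongly concave and $\nabla U$ is Lipschitz. The set $\mathcal{U}_r$ of
regular functions on $\R^{r+1}$ carries the topology defined by
$d(U,\tilde U):=\sup|\nabla U-\nabla\tilde U|$. We say that $\bar x\in\R$
is a \emph{bliss point} of $U$ if $\nabla U(\bar x,\ldots,\bar x)=0$.
\end{definition}

Regularity and the topology are the same whether expressed through $F$ or
through $U$. A bliss point corresponds to a maximum of $F$ at
$(\bar x,0,\ldots,0)$.

\begin{definition}
A path $x$ is \emph{weakly maximal} if
$$
\liminf_{N\to+\infty}\left(J_N(x+\eta)-J_N(x)\right)\leq0
$$
for every sequence $\eta$ with $[\eta]_0=0$. It is \emph{overtaking
optimal} if the same holds with $\limsup$ in place of $\liminf$.
\end{definition}

No growth restriction is placed on $x$ or $\eta$. The Euler--Lagrange
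expression and the \emph{momentum} $p_n=p_n[x]\in\R^r$ are
\begin{equation}
\label{momenta}
E_n[x]:=\sum_{j=0}^{r}\beta^{-j}\partial_jU\win{x}_{n-j},\qquad
p_{n,i}:=\sum_{j=i+1}^{r}\beta^{i-j}\partial_jU\win{x}_{n+i-j}
\quad(0\leq i<r).
\end{equation}
A path is an \emph{extremal} if $E_n[x]=0$ for $n\geq r$. A two-sided
sequence is an extremal if this holds for all $n\in\mathbb{Z}$. Along an
extremal,
\begin{equation}
\label{ends}
p_{n,0}=-\partial_0U\win{x}_n,\qquad
p_{n,r-1}=\beta^{-1}\partial_rU\win{x}_{n-1}.
\end{equation}

We shall use the following extension theorem.

\begin{theorem}[cf. \cite{ALM}]
\label{thm:ext}
Let $S\subset\R^k$ be nonempty, $f:S\to\R$, $G:S\to\R^k$ and $M>0$. Suppose
that
$$
f(u')\geq f(u)+G(u)\cdot(u'-u)+\frac{1}{2M}|G(u')-G(u)|^2
\qquad\text{for all }u,u'\in S.
$$
Then $f$ extends to a convex $C^1$ function on $\R^k$ whose gradient is
$M$-Lipschitz and equals $G$ on $S$.
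\end{theorem}

The next fact, a standard consequence of the multiplicative ergodic
theorem, is needed only for Theorem~\ref{thm:stat}. The excluded values of
$\lambda$ are the exponentials of the Lyapunov exponents.

\begin{theorem}[{cf. \cite[\S4.3 and \S5.6]{Arnold}}]
\label{thm:met}
Let $(A_n,b_n)_{n\in\mathbb{Z}}$ be a stationary ergodic sequence of
invertible matrices and vectors, with $\log^+\|A_0^{\pm1}\|$ and
$\log^+|b_0|$ integrable. For all but finitely many $\lambda>0$, the
recursion $\lambda w_{n+1}=A_nw_n+b_n$ has almost surely a solution with
$\limsup_{n\to+\infty}n^{-1}\log|w_n|\leq0$.
\end{theorem}


\section{Main results}

Throughout this section $U\in\mathcal{U}_r$. The letter $K$ stands for
constants whose value may change from one occurrence to the next.

\subsection{Fundamental lemmas}
\label{sec:lemmas}

\begin{lemma}[Variation formula]
\label{lem:var}
Every weakly maximal path is an extremal. There are $c_1,C_1>0$ such that,
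if $x$ is an extremal, $[\eta]_0=0$ and $N\geq r$, then
\begin{equation}
\label{var}
\begin{gathered}
J_N(x+\eta)-J_N(x)=\beta^Np_N\cdot[\eta]_N-R_N,\\
c_1\sum_{n<N+r}\beta^n\eta_n^2\leq R_N\leq C_1\sum_{n<N+r}\beta^n\eta_n^2.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
For any path $x$,
$$
J_N(x+\eta)-J_N(x)=\sum_{n<N}\beta^n\nabla U\win{x}_n\cdot\win{\eta}_n-R_N,
\qquad R_N:=\sum_{n<N}\beta^nB_U(\win{x}_n,\win{\eta}_n).
$$
The bounds on $R_N$ follow from regularity. In the first sum, the
coefficient of $\eta_m$ is $\beta^mE_m[x]$ for $r\leq m<N$, and that of
$\eta_{N+i}$ is $\beta^Np_{N,i}$. If $E_m[x]\neq0$, a small change of $x_m$
alone raises $J_N$ by the same positive amount for all large $N$.
\end{proof}

We next reverse time, which turns the growing weights into a discount. Let
$H$ be the Hilbert space of sequences $(y_n)_{-\infty<n<r}$ with
$\|y\|^2:=\sum\beta^ny_n^2<\infty$. It contains the bounded sequences.
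Define
$$
\Phi(y):=\sum_{n<0}\beta^nU\win{y}_n,\qquad
W(z):=\max\{\Phi(y):y\in H,\ [y]_0=z\},\quad z\in\R^r.
$$
Since $\Phi$ is continuous and strongly concave, there is a unique
maximizer $y^z$. Put
$$
g(z):=y^z_{-1},\qquad h(z):=[y^z]_{-1}=(g(z),z_0,\ldots,z_{r-2}).
$$
We call $g$ the \emph{backward policy}. An \emph{orbit} is a two-sided
sequence with $y_{n-1}=g([y]_n)$ for all $n$. By the next lemma, $W$ has a
unique maximum point $z_*$, which we call the \emph{best state}.

\begin{lemma}[The reversed problem]
\label{lem:back}
The following statements hold.
\begin{enumerate}
\item $W$ is regular. A two-sided sequence $y$ is an orbit if and only if
it is an extremal and $\sum_{n<0}\beta^ny_n^2<\infty$. In that case
$p_n[y]=\nabla W([y]_n)$.

\item There are $K$ and $0<\Lambda<\sqrt{\beta}$ such that
$|h^n(z)-h^n(z')|\leq K\Lambda^n|z-z'|$ for all $n\geq0$ and all $z,z'$.

\item There is $K$, depending on $U$, such that the objects associated with
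any $\tilde U\in\mathcal{U}_r$ satisfy
$$
\sup|\tilde g-g|+\sup|\nabla\tilde W-\nabla W|+|\tilde z_*-z_*|
\leq K\,d(U,\tilde U).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
As in Lemma~\ref{lem:var}, for $y,\eta\in H$ we have
\begin{equation}
\label{backvar}
\Phi(y+\eta)-\Phi(y)=\sum_{n<0}\beta^nE_n[y]\eta_n+p_0[y]\cdot[\eta]_0
-\sum_{n<0}\beta^nB_U(\win{y}_n,\win{\eta}_n),
\end{equation}
and the last sum lies between $c_1\|\eta\|^2$ and $C_1\|\eta\|^2$. Thus
$y^z$ is the only $y\in H$ with $[y]_0=z$ and $E_n[y]=0$ for $n<0$. These
equations are invariant under shifts, which gives the description of
orbits. Taking $y=y^z$ in \eqref{backvar} and maximizing over
$[\eta]_0=v$, we get $\nabla W(z)=p_0[y^z]$ and
\begin{equation}
\label{BW}
B_W(z,v)=\min_{[\eta]_0=v}\ \sum_{n<0}\beta^nB_U(\win{y^z}_n,\win{\eta}_n).
\end{equation}
Indeed, this minimum is attained at $\eta=y^{z+v}-y^z$ and lies between
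$c_1|v|^2$ and $C_1\beta^r|v|^2$. This proves the first statement.

The term $n=-1$ in \eqref{BW} is at least $\beta^{-1}c|v|^2$. At the
minimum, the other terms add up to $\beta^{-1}B_W(h(z),h(z+v)-h(z))$.
Therefore
$$
B_W\bigl(h(z),h(z+v)-h(z)\bigr)\leq\beta B_W(z,v)-c|v|^2
\leq\Lambda^2B_W(z,v)
$$
for some $\Lambda<\sqrt\beta$. Iteration gives the second statement.

Finally, write $d:=d(U,\tilde U)$. The Euler--Lagrange expression of $U$
satisfies $|E_n[\tilde y^z]|\leq(r+1)d$ for $n<0$. Formula \eqref{backvar}
with $y=\tilde y^z$ and $\eta=y^z-\tilde y^z$ gives
$0\leq Kd\|\eta\|-c_1\|\eta\|^2$, so $\|\eta\|\leq Kd$. This bounds
$\tilde g-g$ and, through \eqref{momenta}, $\nabla\tilde W-\nabla W$. In
particular $|\nabla W(\tilde z_*)|\leq Kd$, and the strong concavity of $W$
bounds $\tilde z_*-z_*$.
\end{proof}

We call two sequences $x,x'$ \emph{asymptotic} if
$\sum_{n\geq0}\beta^n(x_n-x'_n)^2<\infty$. Since $\nabla U$ is Lipschitz,
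this implies
\begin{equation}
\label{asym}
\beta^{n/2}\bigl(|x_n-x'_n|+|p_n[x]-p_n[x']|\bigr)\longrightarrow0.
\end{equation}

\begin{lemma}[Change of initial condition]
\label{lem:asym}
Let $x$ be an extremal. For every $z\in\R^r$ there is an extremal $x'$
asymptotic to $x$ with $[x']_0=z$. There is also an orbit asymptotic to
$x$.
\end{lemma}

\begin{proof}
For the first claim, let $\hat x$ be $x$ with its first $r$ values replaced
by $z$. For the second, let $\hat x$ be $x$ extended by zero to negative
indices. In both cases $E_n[\hat x]$ is bounded and vanishes for large $n$.
Consider
$$
\eta\longmapsto\sum_n\beta^nE_n[\hat x]\eta_n
-\sum_n\beta^nB_U(\win{\hat x}_n,\win{\eta}_n)
$$
on the space of sequences with $\sum\beta^n\eta_n^2<\infty$, taken
one-sided with $[\eta]_0=0$ in the first case and two-sided in the second.
This functional is continuous and strongly concave, so it has a maximum
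point $\eta$. Its derivative with respect to a free coordinate $\eta_m$ is
$\beta^mE_m[\hat x+\eta]$. Hence $\hat x+\eta$ is an extremal. In the
second case it is an orbit by Lemma~\ref{lem:back}.
\end{proof}

The following sufficient condition does not ask the momenta to be small.
It is of use only in higher order, since for $r=1$ equation \eqref{adjoint}
would force $p_n=0$.

\begin{lemma}[Higher-order sufficient condition]
\label{lem:suff}
Let $r\geq2$ and let $x$ be an extremal with bounded momenta. Suppose that
there are positive numbers $\nu_n$ satisfying
\begin{equation}
\label{adjoint}
\sum_{i=0}^{r-1}\nu_{n-i}\,p_{n-i,i}=0
\end{equation}
for all large $n$, and such that
$$
\sum_n\beta^{-n}\nu_n=+\infty,\qquad
\liminf_{n\to+\infty}M_n<+\infty,\quad\text{where }
M_n:=\max\{\nu_{n-r+2},\ldots,\nu_n\}.
$$
Then $x$ is weakly maximal.
\end{lemma}

\begin{proof}
Otherwise there are $\eta$, $\varepsilon>0$ and $A$, which we may take
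large, such that
$$
\beta^Np_N\cdot[\eta]_N\geq\varepsilon+R_N\qquad(N\geq A).
$$
Since $R_N\geq c_1\beta^N|[\eta]_N|^2$ and the momenta are bounded, $\eta$
is bounded. Multiplying by $\beta^{-N}\nu_N$ and summing, we get
$$
\varepsilon\sum_{N=A}^{B}\beta^{-N}\nu_N
\leq\sum_{N=A}^{B}\nu_N\,p_N\cdot[\eta]_N.
$$
On the right, the coefficient of $\eta_n$ vanishes for $A+r-1\leq n\leq B$,
by \eqref{adjoint}. What remains is at most $K(1+M_B)$, with $K$
independent of $B$. Letting $B\to+\infty$ along a sequence on which $M_B$
is bounded gives a contradiction.
\end{proof}


\subsection{Convergent and stationary paths}
\label{sec:conv}

We first identify the part of Koopmans' obstruction that is present in
every order. The proofs rest on one observation. If
\begin{equation}
\label{window}
\beta^{-1}<\lambda<\beta^{-1/2}\qquad\text{and}\qquad
|\eta_n|\leq\lambda^ne^{o(n)},
\end{equation}
then the loss $R_N$ in \eqref{var} stays bounded, whereas
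$\beta^N\lambda^N\to+\infty$.

\begin{theorem}
\label{thm:bliss}
Let $r\geq1$, $\beta>1$ and $U\in\mathcal{U}_r$. The following are
equivalent:
\begin{enumerate}
\item[(a)] $U$ has a bliss point;
\item[(b)] every initial condition has an overtaking optimal path;
\item[(c)] some initial condition has an overtaking optimal path;
\item[(d)] some weakly maximal path has a finite limit.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). The constant path at the bliss point is an extremal with zero
momenta. By Lemma~\ref{lem:asym} and \eqref{asym}, every initial condition
has an extremal with $\beta^N|p_N|^2\to0$. For this extremal, the
difference in \eqref{var} is at most $\beta^N|p_N|^2/(4c_1)$. This proves
(b), and (c) follows.

Let $x$ be overtaking optimal. Suppose that $|p_N|\geq\varepsilon>0$ on an
infinite set of indices $N\geq r$, which we may take at mutual distance at
least $r$. Fix $\lambda$ as in \eqref{window}, put
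$[\eta]_N:=\lambda^Np_N/|p_N|$ for these $N$, and let $\eta$ vanish
elsewhere. The difference in \eqref{var} is then unbounded above, which is
impossible. So $p_N\to0$. An orbit $y$ asymptotic to $x$ satisfies
$\nabla W([y]_N)\to0$, hence $[y]_N\to z_*$. Thus $x$ converges, and (c)
implies (d).

Finally, let a weakly maximal path converge to $\bar x$. Its momenta
converge to the momentum $\bar p$ of the constant extremal $\bar x$. If
$\bar p\neq0$, choose $\lambda$ as in \eqref{window} with
$\sum_i\bar p_i\lambda^i\neq0$. For a suitable sign, the variation
$\eta_n=\pm\lambda^n$, $n\geq r$, makes the difference in \eqref{var} tend
to $+\infty$. So $\bar p=0$. By \eqref{momenta}, the derivatives
$\partial_rU,\ldots,\partial_1U$ vanish at $(\bar x,\ldots,\bar x)$, and by
\eqref{ends} so does $\partial_0U$.
\end{proof}

Under a nondegeneracy condition, periodic paths and typical stationary
fluctuations are excluded as well.

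\begin{theorem}
\label{thm:stat}
Let $r\geq1$, $\beta>1$ and $U\in\mathcal{U}_r$. Let
$(x_n)_{n\in\mathbb{Z}}$ be a bounded stationary ergodic process whose
realizations are extremals. If $\log|\partial_0U\win{x}_0|$ and
$\log|\partial_rU\win{x}_0|$ are integrable, then almost surely
$(x_n)_{n\geq0}$ is not weakly maximal.
\end{theorem}

\begin{proof}
It suffices to solve $p_n\cdot[\eta]_n=\lambda^n$ subject to
\eqref{window}, and then to replace the first $r$ values of $\eta$ by zero.
For $r=1$, take $\eta_n=\lambda^n/p_n$. Here $|p_n|^{-1}=e^{o(n)}$ almost
surely, by \eqref{ends} and integrability. For $r\geq2$, put
$w_n:=\lambda^{-n}(\eta_n,\ldots,\eta_{n+r-2})$. The equation becomes
$\lambda w_{n+1}=A_nw_n+b_n$, where $b_n=(0,\ldots,0,1/p_{n,r-1})$ and
$A_n$ is the companion matrix with last row
$(-p_{n,i}/p_{n,r-1})_{0\leq i<r-1}$. Its determinant is
$\pm p_{n,0}/p_{n,r-1}$. By \eqref{ends}, Theorem~\ref{thm:met} applies.
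\end{proof}


\subsection{First-order problems}
\label{sec:one}

For $r=1$ the backward policy $g=h$ is a continuous map of the line. A
point $z$ is \emph{recurrent} if $g^{n_k}(z)\to z$ for some
$n_k\to+\infty$.

\begin{theorem}
\label{thm:one}
Let $\beta>1$ and $U\in\mathcal{U}_1$.
\begin{enumerate}
\item A path is weakly maximal if and only if it is an extremal and
\begin{equation}
\label{series}
\sum_{n\geq1}\frac{1}{1+\beta^np_n^2}=+\infty.
\end{equation}
\item If the best state $z_*$ is recurrent under $g$, then every initial
condition has a weakly maximal path. Otherwise none has.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x$ be an extremal. If the series converges, take
$\eta_n:=1/(\beta^np_n)$ for $n\geq A$ and $\eta_n:=0$ for $n<A$. For $A$
large and $N\geq A$, the first term on the right of \eqref{var} equals $1$
and $R_N\leq1/2$. So $x$ is not weakly maximal.

Conversely, if $x$ is not weakly maximal, there are $\eta$ and
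$\varepsilon>0$ such that
$$
s_N:=\varepsilon+c_1\sum_{n\leq N}\beta^n\eta_n^2\leq\beta^Np_N\eta_N
$$
for all large $N$. Squaring gives
$$
\frac{c_1}{\beta^Np_N^2}\leq\frac{s_N-s_{N-1}}{s_N^2}
\leq\frac{1}{s_{N-1}}-\frac{1}{s_N},
$$
and the series converges. With Lemma~\ref{lem:var}, this proves the first
statement.

Suppose that $x$ is weakly maximal, and let $y$ be an orbit asymptotic to
it. By \eqref{series}, $\beta^np_n^2\leq n^2$ for $n$ in an infinite set
$\mathcal{N}$. By \eqref{asym} and Lemma~\ref{lem:back},
$$
|y_n-z_*|\leq Kn\beta^{-n/2}\qquad(n\in\mathcal{N}).
$$
Fix $m$. Since $y_m=g^{n-m}(y_n)$ and $\Lambda<\sqrt\beta$,
$$
|g^{n-m}(z_*)-y_m|\leq K\Lambda^{n-m}n\beta^{-n/2}\longrightarrow0
\qquad(n\to+\infty,\ n\in\mathcal{N}).
$$
Thus each $y_m$ belongs to the closed set of limit points of the sequence
$(g^n(z_*))$. Letting $m\to+\infty$ in $\mathcal{N}$, we find that $z_*$
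belongs to it too.

Suppose now that $z_*$ is recurrent. Choose $0=n_0<n_1<\cdots$ successively
so that
$$
|g^{n_{k+1}-n_k}(z_*)-z_*|\leq2^{-k}\beta^{-n_k/2},
$$
and put $y^k_m:=g^{n_k-m}(z_*)$ for $m\leq n_k$. Lemma~\ref{lem:back} gives
$|y^{k+1}_m-y^k_m|\leq K2^{-k}\beta^{-m/2}$. So $y^k$ converges pointwise
to an orbit $y$ with $\beta^{n_k/2}|y_{n_k}-z_*|\to0$. It follows that
$\beta^{n_k}p_{n_k}^2\to0$ along $y$, and along every extremal asymptotic
to $y$. These extremals satisfy \eqref{series}, and Lemma~\ref{lem:asym}
supplies one for each initial condition.
\end{proof}

\begin{remark}
Let $\partial_3L$ denote, as in \cite{MT}, the derivative of $L$ with
respect to $D_q[x]$. In the original variables, the transversality
condition \eqref{series} reads
$$
\int_1^{+\infty}\frac{d_qt}
{t+t^{1-\kappa}\bigl(\partial_3L(t,x(qt),D_q[x](t))\bigr)^2}=+\infty.
$$
\end{remark}

\begin{theorem}
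\label{thm:nowhere}
For every $\beta>1$, the set of $U\in\mathcal{U}_1$ having a weakly maximal
path is nowhere dense in $\mathcal{U}_1$.
\end{theorem}

\begin{proof}
Let $U$ have a weakly maximal path and let $0<\varepsilon<c$. It suffices
to find $U_2$ with $d(U,U_2)\leq(\beta+2)\varepsilon$ such that no
Lagrangian near $U_2$ has one.

The point $z_*$ is recurrent, so it lies in the closure of the periodic
points of $g$. This is the theorem of Coven and Hedlund \cite{CH}, and we
recall why it holds on the line. On an open interval $J$ without periodic
points, each $g^n-\mathrm{id}$ has constant sign. If $z<g^m(z)$ and both
points lie in $J$, then $g^{km}>\mathrm{id}$ on $J$ for all $k\geq1$, by
induction from $g^{km}(g^m(z))>g^m(z)>z$. A downward return after $n$ steps
likewise gives $g^{kn}<\mathrm{id}$ on $J$. The two cannot both occur, as
one sees from $g^{mn}$. Successive visits to $J$ are therefore strictly
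monotone, and $J$ contains no recurrent point.

Choose a periodic point $b$, of least period $m$, with
$|W'(b)|<\varepsilon$. We first make its cycle attracting. Let
$0<\rho_1\leq1$ be smaller than the distance from $b$ to any other point of
the cycle. For $A>0$, let $\phi$ be even about $b$, with
$$
\phi'(b+s)=\min\{As,\ \varepsilon\max(\rho_1-s,0)\}\qquad(s\geq0),
$$
and put $U_1(u_0,u_1):=U(u_0,u_1)-\phi(u_0)$. Since
$|\phi'|\leq\varepsilon$ and $-\varepsilon\leq\phi''\leq A$ almost
everywhere, $U_1$ is regular and $d(U,U_1)\leq\varepsilon$. The gradient is
unchanged along the cycle. So the cycle is also a cycle of $g_1$, and
$W_1'(b)=W'(b)$.

Apply \eqref{BW} to $U_1$ at $z=b$. Varying $y_0$ alone does not involve
$\phi$, so $B_{W_1}(b,v)\leq Cv^2$, where $C$ is the constant of $U$. For
small $v$, the term $n=-m$ of the minimum gives
$$
B_{W_1}(b,v)\geq\tfrac12A\beta^{-m}\bigl(g_1^m(b+v)-b\bigr)^2.
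$$
Take $A=32C\beta^m$. For small $\rho>0$, the interval
$J:=[b-\rho,b+\rho]$ then satisfies
$$
g_1^m(J)\subset[b-\rho/4,b+\rho/4],\qquad
g_1^j(J)\cap J=\emptyset\quad(0<j<m),
$$
and $\xi:=-W_1'(b+\rho/2)$ satisfies $|\xi|<\varepsilon$.

Now put $U_2:=U_1+\xi(\beta u_1-u_0)$. The added term telescopes in $\Phi$.
Thus $g_2=g_1$ and $W_2(z)=W_1(z)+\xi z$, so the best state of $U_2$ is
$b+\rho/2$. By Lemma~\ref{lem:back}, every $\tilde U$ close enough to $U_2$
satisfies
$$
\tilde g^m(J)\subset[b-\rho/3,b+\rho/3],\qquad
\tilde g^j(J)\cap J=\emptyset\quad(0<j<m),\qquad
b+\rho/3<\tilde z_*<b+\rho.
$$
Hence $\tilde z_*$ is not recurrent, and Theorem~\ref{thm:one} concludes
the proof.
\end{proof}


\subsection{Higher-order problems}
\label{sec:higher}

To apply Lemma~\ref{lem:suff} we need extremals that can switch at will
between two cycles. By Lemma~\ref{lem:back}, the backward dynamics can
expand only at a rate below $\sqrt\beta$, which may be close to $1$. We
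therefore begin with a slowly expanding map of an interval.

Let $f:\R\to\R$ be the continuous function equal to $4\tau$ for
$\tau\leq5/16$, equal to $4\tau-3$ for $\tau\geq11/16$, and affine in
between. Its slopes are $\pm4$, and it fixes $0$ and $1$.

\begin{lemma}
\label{lem:map}
Let $s>1$. There are $m\geq2$, $\lambda>1$, $\varepsilon>0$, a compact
interval $I$, an $s$-Lipschitz map $\varphi:I\to I$, and affine maps
$\psi_j(\tau)=a_j+\varepsilon\lambda^j\tau$, $0\leq j<m$, with the
following properties. One has $\lambda^m=4$, the intervals $\psi_j([-1,2])$
are pairwise disjoint subsets of $I$, and on $[-1,2]$
\begin{equation}
\label{conj}
\varphi\circ\psi_j=\psi_{j+1}\quad(j<m-1),\qquad
\varphi\circ\psi_{m-1}=\psi_0\circ f.
\end{equation}
\end{lemma}

\begin{proof}
For every power of two $m$, there are distinct numbers
$a_0,\ldots,a_{m-1}$ such that
\begin{equation}
\label{cycle}
|a_{i+1}-a_{j+1}|<s|a_i-a_j|\qquad(i\neq j,\ \text{indices modulo }m).
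\end{equation}
Indeed, this is trivial for $m=1$. If it holds for $m$, then it holds for
the list $a_0,\ldots,a_{m-1},a_0+\theta,\ldots,a_{m-1}+\theta$ when
$\theta>0$ is small.

Fix such an $m\geq2$ with $\lambda:=4^{1/m}<s$. For small $\varepsilon$ the
intervals $\psi_j([-1,2])$ are disjoint, and \eqref{conj} defines a
$\lambda$-Lipschitz map on each. By \eqref{cycle}, it is $s$-Lipschitz on
their union if $\varepsilon$ is small enough. Extend it affinely across the
gaps and by constants on the two remaining half-lines. Any sufficiently
large interval $I$ is mapped into itself.
\end{proof}

Let $\mathcal{S}_r$ be the set of $U\in\mathcal{U}_r$ for which every
initial condition has a continuum of bounded weakly maximal paths
satisfying $\liminf_n|p_{n,i}|>0$ for all $i$.

\begin{lemma}
\label{lem:model}
Let $r\geq2$. There are a nonempty compact set $\Gamma\subset\R^{r+1}$, a
quadratic polynomial $Q$ and $c_0>0$ such that:
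\begin{enumerate}
\item $B_Q(u,u'-u)\geq c_0|u'-u|^2$ for all $u,u'\in\Gamma$;
\item every $U\in\mathcal{U}_r$ with $\nabla U=\nabla Q$ on $\Gamma$ is an
interior point of $\mathcal{S}_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: definition of $\Gamma$ and $Q$.}
Apply Lemma~\ref{lem:map} with $1<s<\sqrt\beta$. The sets
$P_0:=\{\psi_j(0):0\leq j<m\}$ and $P_1:=\{\psi_j(1):0\leq j<m\}$ are
cycles of $\varphi$, with $\min P_0<\min P_1$ and $\max P_0<\max P_1$. For
a number $0<\delta\leq1$, to be fixed in Step 3, put
$$
a:=\min P_0-\delta,\qquad b:=\max P_1+\delta,\qquad
\zeta:=(a,b,\ldots,b)\in\R^r.
$$
Let $V(z):=-\frac12|z-\zeta|^2$ and
$$
Q(u):=\beta V(u_1,\ldots,u_r)-V(u_0,\ldots,u_{r-1}),\qquad
\Gamma:=\{u\in I^{r+1}:u_0=\varphi(u_r)\}.
$$
Then
$$
2B_Q(u,v)=\beta v_r^2+(\beta-1)\sum_{0<j<r}v_j^2-v_0^2.
$$
A difference $v$ of two points of $\Gamma$ satisfies $|v_0|\leq s|v_r|$,
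and the first claim follows.

Let $U$ be as in the second claim. The sum $\sum\beta^nQ\win{y}_n$
telescopes, so the Euler--Lagrange expression of $Q$ vanishes identically
and its momentum is $\nabla V([y]_n)$. Consequently, every sequence in $I$
with $y_n=\varphi(y_{n+r})$ solves the Euler--Lagrange equation of $U$,
with that momentum. By the characterization of $y^z$ in the proof of
Lemma~\ref{lem:back},
\begin{equation}
\label{policy}
g(z)=\varphi(z_{r-1}),\qquad\nabla W(z)=\zeta-z\qquad(z\in I^r).
\end{equation}

\emph{Step 2: switching paths.}
Given a binary sequence $e=(e_k)_{k\geq0}$, put $\tau_0:=0$ and
$\tau_{k+1}:=(\tau_k+3e_k)/4$. Then $\tau_k\in[0,\frac14]\cup[\frac34,1]$
and $f(\tau_{k+1})=\tau_k$. Let $y=y^e$ be the concatenation of blocks of
length $mr$, where the $k$th block lists
$$
\psi_{m-1}(\tau_k),\ \psi_{m-2}(\tau_k),\ \ldots,\ \psi_0(\tau_k),
$$
each value being repeated $r$ times. By \eqref{conj},
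$y_n=\varphi(y_{n+r})$. Moreover, $\varphi$ is affine with slope $\lambda$
on the $\varepsilon/16$-neighbourhood of each $y_n$.

Along $y$ we have $p_{n,0}=a-y_n\leq-\delta$, and
$p_{n-i,i}=b-y_n\geq\delta$ for $i\geq1$. Equation \eqref{adjoint} can be
written as
\begin{equation}
\label{recursion}
\nu_n=\sum_{i=1}^{r-1}\gamma_{n,i}\,\nu_{n-i},\qquad
\gamma_{n,i}:=-\frac{p_{n-i,i}}{p_{n,0}}.
\end{equation}
Along $y$ its coefficients are $\gamma_{n,i}=\gamma(y_n)>0$, where
$\gamma(w):=(b-w)/(w-a)$.

\emph{Step 3: growth on one cycle and decay on the other.}
Consider a positive solution of \eqref{recursion}. On a block with
$\tau_k=0$, the inequality $\nu_n\geq\gamma(y_n)\nu_{n-1}$ shows that $\nu$
is multiplied by at least $\prod_{w\in P_0}\gamma(w)^r$. This product tends
to $+\infty$ as $\delta\to0$, because the factor at $\min P_0$ does and the
others stay away from zero.

On a block with $\tau_k=1$, use $\nu_n\leq r\gamma(y_n)M_{n-1}$, with $M_n$
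as in Lemma~\ref{lem:suff}. There is $K_0\geq1$, independent of $\delta$,
such that $r\gamma\leq K_0$ on $P_1$ and
$r\gamma(\max P_1)\leq K_0\delta$. Each step multiplies $M$ by at most
$K_0$. If $K_0\delta\leq1$, the $r$ consecutive steps at $\max P_1$ do not
increase $M$, and they replace all the $r-1$ terms in its definition.
Together they multiply $M$ by at most $K_0\delta$. Thus the whole block
multiplies $M$ by at most $K_0^{mr}\delta$.

Fix $\delta$ so small that
$\prod_{w\in P_0}\gamma(w)^r>(2\beta)^{mr}$ and $K_0^{mr}\delta<1/2$. By
continuity there is $\theta$, with $0<\theta<\gamma(\max P_1)$, such that
the following hold for every positive solution of a recursion of the form
\eqref{recursion}:
\begin{itemize}
\item[(G)] over a block whose coefficients are within $\theta$ of those for
$\tau_k=0$, $\nu$ is multiplied by at least $(2\beta)^{mr}$;
\item[(D)] over a block whose coefficients are within $\theta$ of those for
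$\tau_k=1$, $M$ is multiplied by at most $1/2$.
\end{itemize}

\emph{Step 4: persistence of the switching paths.}
Let $0<\rho\leq\varepsilon/16$ and let $\tilde U\in\mathcal{U}_r$ be so
close to $U$ that
$$
\sup|\tilde g-g|\leq(\lambda-1)\rho,\qquad
\sup|\nabla\tilde W-\nabla W|\leq\rho.
$$
By Lemma~\ref{lem:back}, this holds in a neighbourhood of $U$. We construct
an orbit $\tilde y$ of $\tilde U$ with $|\tilde y_n-y_n|\leq\rho$ for
$n\geq0$. Put $[\tilde y]_0:=[y]_0$, and suppose that $\tilde y$ is known
up to the index $n+r-1$. By \eqref{policy}, on the interval
$|w-y_{n+r}|\leq\rho$ the continuous function
$$
w\longmapsto\tilde g(\tilde y_{n+1},\ldots,\tilde y_{n+r-1},w)
$$
differs from $y_n+\lambda(w-y_{n+r})$ by at most $(\lambda-1)\rho$. Its
range therefore contains $[y_n-\rho,y_n+\rho]$. Choose $\tilde y_{n+r}$ to
be a point of that interval of $w$ at which it takes the value
$\tilde y_n$. For negative indices, define $\tilde y$ by iterating the
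policy $\tilde g$.

The momentum of $\tilde y$ is $\nabla\tilde W([\tilde y]_n)$, which is
within $(1+\sqrt r)\rho$ of $\zeta-[y]_n$. Given any initial condition,
Lemma~\ref{lem:asym} provides an extremal $x=x^e$ of $\tilde U$ that
satisfies it and is asymptotic to $\tilde y$. The path $x$ and its momenta
are bounded. We can fix $\rho$, independently of $e$ and of the initial
condition, so that along $x$, for all large $n$,
\begin{equation}
\label{close}
|p_{n,i}|\geq\delta/2\quad(0\leq i<r),\qquad
|\gamma_{n,i}-\gamma(y_n)|\leq\theta/2\quad(1\leq i<r).
\end{equation}

\emph{Step 5: weak maximality.}
Let $e$ consist of alternating finite runs of zeros and ones, such that the
length of a run divided by the total length of the earlier runs tends to
$+\infty$. Solve \eqref{recursion} along $x^e$, starting at a large index
with $r-1$ values equal to $1$. By \eqref{close}, the coefficients lie in a
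compact subset of $]0,+\infty[$. So $\nu_n>0$, and each step lowers
$\log\nu_n$, or raises $\log M_n$, by at most a fixed constant.

During a run, $\tau_k$ approaches $0$ or $1$ geometrically. Hence (G)
applies to all but a bounded number of blocks in each run of zeros, and (D)
applies to all but a bounded number in each run of ones. At the index $n$
that ends a run, the earlier runs account for only $o(n)$ steps. It follows
that
$$
\limsup_{n\to+\infty}\frac{\log\nu_n}{n}\geq\log(2\beta),\qquad
\liminf_{n\to+\infty}\frac{\log M_n}{n}\leq-\frac{\log2}{mr}.
$$
By Lemma~\ref{lem:suff}, $x^e$ is weakly maximal for $\tilde U$.

There is a continuum of such sequences $e$, any two of which differ
infinitely often. If $e_k\neq e'_k$, then
$|\tau_{k+1}-\tau'_{k+1}|\geq1/2$. Thus
$\limsup_n|x^e_n-x^{e'}_n|\geq\varepsilon/2-2\rho>0$, and the paths are
distinct. Therefore $\tilde U\in\mathcal{S}_r$.
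\end{proof}

It remains to find regular Lagrangians with the prescribed gradient on
$\Gamma$. We insert a small copy of $(\Gamma,Q)$ at an arbitrary bliss
point.

\begin{theorem}
\label{thm:main}
Let $r\geq2$ and $\beta>1$. There is a nonempty open set
$\mathcal{O}\subset\mathcal{U}_r$ such that, for every $U\in\mathcal{O}$
and every initial condition, there is a continuum of bounded weakly maximal
paths satisfying
$$
\liminf_{n\to+\infty}|p_{n,i}|>0,\qquad i=0,\ldots,r-1.
$$
The closure of $\mathcal{O}$ contains every $U\in\mathcal{U}_r$ that has an
overtaking optimal path.
\end{theorem}

\begin{proof}
Let $\mathcal{O}$ be the interior of $\mathcal{S}_r$. By
Theorem~\ref{thm:bliss}, we must show that every $U$ with a bliss point is
a limit of elements of $\mathcal{O}$. Since $-|u|^2$ has a bliss point,
this also shows that $\mathcal{O}$ is nonempty. The set $\mathcal{O}$ is
invariant under addition of constants, under translations along the
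diagonal of $\R^{r+1}$, and under the scalings
$U\mapsto\mu^2U(\cdot/\mu)$, $\mu>0$. We may therefore assume that
$U(0)=0$ and $\nabla U(0)=0$.

Take $\Gamma$ and $Q$ from Lemma~\ref{lem:model}, and put
$Q_\mu:=\mu^2Q(\cdot/\mu)$. For $R>2\max_\Gamma|u|$, define $(f_\mu,G_\mu)$
on
$$
S:=\mu\Gamma\cup\{u:|u|\geq R\mu\}
$$
as $(Q_\mu,\nabla Q_\mu)$ on the first set and $(U,\nabla U)$ on the
second. We claim that, for $R$ large, there are $c',C'>0$ independent of
$\mu$ such that
\begin{equation}
\label{jets}
\begin{gathered}
f_\mu(u)+G_\mu(u)\cdot(u'-u)-f_\mu(u')\geq c'|u'-u|^2,\\
|G_\mu(u')-G_\mu(u)|\leq C'|u'-u|
\end{gathered}
\end{equation}
for all $u,u'\in S$. For two points in the same piece, this follows from
Lemma~\ref{lem:model} or from the regularity of $U$. On $\mu\Gamma$ we have
$Q_\mu-U=O(\mu^2)$ and $\nabla Q_\mu-\nabla U=O(\mu)$, while points in
different pieces satisfy $|u'-u|\geq R\mu/2$. For such points, the two
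left-hand sides of \eqref{jets} differ from those of $U$ by
$O(R^{-1})|u'-u|^2$ and $O(R^{-1})|u'-u|$, respectively. This proves the
claim. Fix such an $R$.

By \eqref{jets}, Theorem~\ref{thm:ext} applies to the function
$-f_\mu-\frac12c'|u|^2$ and the field $-G_\mu-c'u$, with
$M=(C'+c')^2/c'$. Hence $(f_\mu,G_\mu)$ extends to
$(U_\mu,\nabla U_\mu)$, where $U_\mu$ is regular and the Lipschitz constant
of $\nabla U_\mu$ is bounded independently of $\mu$. Since
$\nabla U_\mu=\nabla U$ for $|u|\geq R\mu$, we get $d(U,U_\mu)=O(\mu)$.
Finally, the gradient of $\mu^{-2}U_\mu(\mu\,\cdot)$ equals $\nabla Q$ on
$\Gamma$. By Lemma~\ref{lem:model} and scaling, $U_\mu\in\mathcal{O}$.
Letting $\mu\to0$ completes the proof.
\end{proof}

\begin{remark}
Convolution with a narrow Gaussian preserves regularity and changes the
gradient uniformly little. So $\mathcal{O}$ contains real-analytic
Lagrangians. It also contains an open set of Lagrangians without a bliss
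point, since a small linear term moves the maximum of $U$ off the diagonal.
For these, weakly maximal paths exist from every initial condition, but by
Theorem~\ref{thm:bliss} none converges and none is overtaking optimal.
\end{remark}

\begin{remark}
For small $\rho$, the paths $x^e$ violate the first transversality
condition of \cite{MT}. The expression in that condition is a nonzero
constant times $\beta^np_{n,0}\,\ell([x]_n)$, where
$\ell([x]_n)=t^{r-1}D_q^{r-1}[x](t)$ at $t=q^n$. The linear form $\ell$
vanishes on constant vectors, and its last coefficient is nonzero. So
$\ell(w,\ldots,w,w')$ is a fixed nonzero multiple of $w'-w$. Along $x^e$,
therefore, $\ell$ takes values of both signs and of size bounded below
infinitely often. Since $p_{n,0}\leq-\delta/2$ for large $n$, the lower
limit is $-\infty$ instead of $0$. Thus the uniformity hypotheses of
\cite{MT} exclude optimal paths for an open set of problems.
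\end{remark}

\begin{remark}
Nonexistence also holds on a nonempty open set, in every order. For
$U(u)=-\frac12|u|^2+\beta u_1-u_0$ we have $g=0$ and
$\nabla W(0)=(1,0,\ldots,0)$. By Lemmas~\ref{lem:back} and~\ref{lem:asym},
every extremal of a nearby Lagrangian satisfies $\sum_ip_{n,i}\geq1/2$ for
large $n$. A variation equal to a small positive constant for $n\geq r$
then makes the difference in \eqref{var} tend to $+\infty$. So for $r\geq2$
neither existence nor nonexistence is generic. We do not obtain, for
$r\geq2$, a criterion that decides existence for each individual Lagrangian
as Theorem~\ref{thm:one} does for $r=1$.
\end{remark}


\end{document}
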